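# Long Steps for Last Iterate SGD in Overparameterized Linear Regression: Risk Bounds over All Stepsize Schedules

Claude

*Autonomous unpublished manuscript*

## Abstract

The last iterate risk bounds of Wu et al. (2022a) require stepsizes below a stability threshold, so $N$ samples cannot fit directions whose eigenvalues are far below $1/N$. We determine how much is gained by dropping this requirement. We consider Gaussian features, one sample per step, and every predetermined sequence of real stepsizes. The gain is governed by the number of eigenvalues per logarithmic scale. We prove lower bounds that hold for every spectrum and every schedule, and we construct schedules with unbounded steps that match them, in the sense made precise below, on the spectra $\lambda_j\propto\exp(-j^\theta)$. For rough targets, long steps improve the rate if and only if $\theta\ge 1/3$. At $\theta=1$ they improve its exponent, but no schedule reaches the parametric exponent. For $\theta>1$ the best risk is $N^{-1+o(1)}$, and we find the $o(1)$ term with its leading constant.

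## 1 Introduction

In one-pass stochastic gradient descent (SGD) without momentum, batching or averaging, the stepsize schedule is the only design choice. For linear regression, Wu et al. (2022a) analyzed the schedule that starts at $\gamma_0$ and halves every $K$ steps. It fits the eigendirections of the covariance $\mathbf H$ above $1/(\gamma_0K)$, and its variance is an effective dimension divided by $K$. They ended by asking for better schedules, and for the best one.

Their bound needs $\gamma_0\lesssim1/\operatorname{tr}(\mathbf H)$, so the cutoff never falls below order $1/N$. Later work on optimal schedules keeps a cap of this kind. When the target has substantial energy below $1/N$, the cap determines the rate.

Deterministic gradient descent can profit from occasional steps far above the cap. With a single sample, however, a long step puts noise into every direction, and the next long step amplifies that noise. We ask when long steps still help, and by how much.

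**Contributions.** Let $M(u)$ be a smoothed count of the eigenvalues of order $1/u$, defined in (2).

Our first result extends the bound for geometric decay to arbitrarily large $\gamma_0$ (Theorem 4.1). We simulate a stable step of size $u$ by a recursive pattern of long and short steps. For slowly growing $M$, the pattern uses about $u\exp\big(-c\int_1^u \frac{dv}{v\sqrt{M(v)}}\big)$ samples. For well separated eigenvalues, its cost is essentially a product of logarithmic gaps.

Our second result shows that both costs are necessary, up to the constant $c$ in the first and a constant per eigenvalue in the second (Theorems 4.2 and 4.3). These lower bounds allow non-monotone, negative and unbounded stepsizes tuned to the instance.

Together they give the best rate over all schedules for stretched exponential spectra (Corollary 4.4). They also separate the three example spectra of Wu et al. (2022a). For $j^{-1-r}$ and $j^{-1}\log^{-r}(j+1)$, no schedule moves the cutoff below order $1/N$. For $2^{-j}$, long steps move it by a power of $N$.

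**Notation.** The letters $c,C$ denote positive constants that may change between occurrences. We use $\lesssim,\gtrsim,\asymp$ for comparisons up to such constants. Constants are absolute in Theorems 4.1–4.3 and their proofs. In examples and corollaries they may depend on the instance, but not on $N$.

## 2 Related Work

**Schedules for Linear Regression.** Ge et al. (2019) showed that geometric decay is nearly minimax optimal in finite dimension, and Pan et al. (2022) adapted the decay to the spectrum. Wu et al. (2022b) removed a logarithm from the stepsize condition of Wu et al. (2022a). Li et al. (2026) and Bordelon and Mori (2026) optimized the schedule for power-law spectra under a stepsize cap. Wan and Fang (2026) proved lower bounds for momentum methods with non-increasing stepsizes. Our lower bounds concern plain SGD but assume neither a cap nor monotonicity. Momentum and memory accelerate SGD by changing the update rule (Jain et al., 2018; Yarotsky, 2025), which we do not do.

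**Long Steps.** Acceleration of gradient descent by stepsizes goes back to Young (1953). Recursive patterns appear in Agarwal et al. (2021) and Altschuler and Parrilo (2023). Stochastic versions for worst-case smooth convex functions are studied by Bai and Zhou (2026) and in arXiv:2612.38556; see also arXiv:2612.50733.

The closest work is Kelner et al. (2022), from which we take the idea of repairing each long step by a recursive sequence of shorter ones. For spectra in separated bands, they proved deterministic upper and lower bounds involving products of logarithms. Their stochastic method uses mini-batches and noiseless labels, and its sample bound is proportional to the dimension and to the square of such a product. Our bounds are dimension-free, use single samples with label noise, and show a gain even when the ratio of consecutive eigenvalues tends to one.

**Noise Propagation.** Recursion (1) is standard (see Bordelon and Pehlevan, 2022), as is its expansion into chains of noise injections (see Yarotsky and Velikanov, 2024). Topollai and Choromanska (2026) observed in a two-mode example that warmup reduces the error leaking from a sharp direction into a flat one. Our construction uses this effect at every scale.

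## 3 Problem Setup and Preliminaries

**Linear Regression.** Let $L(\mathbf w)=\frac12\mathbb E(y-\langle\mathbf w,\mathbf x\rangle)^2$.

**Assumption 3.1 (Gaussian model).** We have $\mathbf x\sim\mathcal N(0,\mathbf H)$ and $y\mid\mathbf x\sim\mathcal N(\langle\mathbf w^*,\mathbf x\rangle,\sigma^2)$ with $\sigma>0$. The covariance has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, eigenvectors $\mathbf v_j$, and trace one. The initial error $\|\mathbf w_0-\mathbf w^*\|_{\mathbf H}$ is finite.

This assumption is in force throughout. The trace condition only fixes the unit of the stepsize. The Euclidean norm of $\mathbf w^*$ may be infinite.

**SGD.** A *schedule* is a deterministic sequence $\gamma_1,\dots,\gamma_N\in\mathbb R$, which may depend on the whole instance. With independent samples,
$$\mathbf w_t=\mathbf w_{t-1}+\gamma_t\big(y_t-\langle\mathbf w_{t-1},\mathbf x_t\rangle\big)\mathbf x_t .$$
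Put $r_{t,j}=\lambda_j\mathbb E\langle\mathbf w_t-\mathbf w^*,\mathbf v_j\rangle^2$ and $R_t=\sum_jr_{t,j}$. Then $R_t/2=\mathbb E[L(\mathbf w_t)-L(\mathbf w^*)]$. The identity $\mathbb E[\mathbf x\mathbf x^\top\mathbf A\mathbf x\mathbf x^\top]=2\mathbf{HAH}+\operatorname{tr}(\mathbf{HA})\mathbf H$ gives
$$r_{t,j}=\varphi(\gamma_t\lambda_j)\,r_{t-1,j}+\gamma_t^2\lambda_j^2(R_{t-1}+\sigma^2),\qquad \varphi(x)=(1-x)^2+x^2. \tag{1}$$

**Additional Notation.** Define
$$Q(u)=\sum_j\lambda_j^2e^{-2u\lambda_j},\qquad M(u)=u^2Q(u),\qquad g_j=\ln\frac{\lambda_j}{\lambda_{j+1}}. \tag{2}$$
A function $m:(0,\infty)\to[1,\infty)$ is a *regular majorant* if $m(u)$ is non-decreasing, $u^{-1/8}m(u)$ is non-increasing, and
$$m(u)\ge\sum_j\min\{u\lambda_j,(u\lambda_j)^{-1/2}\}.$$
For $\lambda_j\propto\exp(-j^\theta)$ with $\theta\le1$, one can take $m\asymp M$ on $[1,\infty)$ (Appendix D).

## 4 Main Results

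### 4.1 An Upper Bound

**Theorem 4.1 (An upper bound without a stepsize cap).** Let $\gamma_0\ge1$, let $K\ge2$ be an integer, and put
$$\Gamma=\gamma_0K,\qquad d_{\rm eff}=\sum_j\min\{1,\Gamma^2\lambda_j^2\}.$$
Suppose $K\ge Cd_{\rm eff}$. In each case below there is a schedule, of length $N$, with
$$R_N\le\sum_j\frac{r_{0,j}}{(1+\gamma_0\lambda_j)^K}+C(R_0+\sigma^2)\frac{d_{\rm eff}}K .$$

(a) If $m$ is a regular majorant, then
$$N\lesssim m(1)^{3/2}K\left[\ln\Gamma+\gamma_0\exp\Big(-c\int_1^{\gamma_0}\frac{dv}{v\sqrt{m(v)}}\Big)\right].$$

(b) If all $g_j\ge1$ and $k=\min\{j:\gamma_0\lambda_j\le1\}$, then
$$N\le K\ln\Gamma\cdot C^k\prod_{j<k}g_j .$$

The risk bound has the form obtained by Wu et al. (2022a,b) for geometric decay from $\gamma_0$, but $\gamma_0$ may now be arbitrarily large. Bounded stepsizes need $N\gtrsim K\gamma_0$ samples to reach the same cutoff. Neither of our schedules depends on $\mathbf w^*$ or $\sigma$ once $\gamma_0$ and $K$ are chosen.

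### 4.2 Two Lower Bounds

Define
$$P(u)=\exp\left(\int_0^u\frac{\sqrt{M(v)}}{1+\sqrt{M(v)}}\,\frac{dv}v\right).$$
For $u\ge1$,
$$P(u)\ge u\exp\Big(-\int_1^u\frac{dv}{v(1+\sqrt{M(v)})}\Big). \tag{3}$$

**Theorem 4.2 (A lower bound from eigenvalue density).** Let $n,k\ge1$ be integers. Every schedule with
$$R_N<\min\Big\{\frac{\sigma^2}{30n},\ e^{-2}\sum_{j\ge k}r_{0,j}\Big\}$$
has length $N\ge n\,P\big(1/(2n\lambda_k)\big)$.

Here $n$ plays the role of $K$, and $1/(2n\lambda_k)$ plays the role of $\gamma_0$. By (3), the bound has the same shape as Theorem 4.1(a).

Suppose $\int_1^\infty dv/(v\sqrt{M(v)})<\infty$, so that $P(u)\gtrsim u$. Taking $n=1$ shows that every schedule satisfies
$$R_N\gtrsim\min\Big\{\sigma^2,\ \sum_{j:\lambda_j<c/N}r_{0,j}\Big\}.$$
This applies to $\lambda_j\propto j^{-1-r}$ with $r>0$ and to $\lambda_j\propto j^{-1}\log^{-r}(j+1)$ with $r>1$, since $M$ then grows polynomially.

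**Theorem 4.3 (A lower bound from eigenvalue gaps).** Let $n\ge1$ and $l\le k$ be positive integers with $\lambda_l\ge n\lambda_k$. Every schedule with
$$R_N<\min\Big\{\frac{\sigma^2}{30n},\ e^{-2}\min_{j\le k}r_{0,j}\Big\}$$
has length
$$N\ge\frac n2\prod_{j<l}\frac{1+g_j}2 .$$

### 4.3 Comparison with Bounded Stepsizes

Fix $s\in(0,1)$ and consider a target with
$$r_{0,j}\asymp\lambda_j^s-\lambda_{j+1}^s,\qquad\text{so that}\qquad\sum_{j\ge k}r_{0,j}\asymp\lambda_k^s. \tag{4}$$
This is a source condition for a rough target. Let $R^*(N)$ be the infimum of $R_N$ over all schedules of length $N$.

**Corollary 4.4 (Stretched exponential spectra).** Suppose $\lambda_j\propto\exp(-j^\theta)$ and (4) holds. As $N\to\infty$, the risks are as follows.

| Decay | Stepsizes bounded by a constant | Best schedule, $R^*(N)$ |
|---|---|---|
| $0<\theta<\frac13$ | $\gtrsim N^{-s}$ | $\Theta(N^{-s})$ |
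| $\theta=\frac13$ | $\gtrsim N^{-s}$ | $N^{-s}(\ln N)^{-\Theta(1)}$ |
| $\frac13<\theta\le1$ | $\gtrsim N^{-s}$ | $N^{-s}\exp\big(-\Theta\big((\ln N)^{\frac{3\theta-1}{2\theta}}\big)\big)$ |
| $\theta>1$ | $\ge N^{-s-o(1)}$ | $N^{-1}\exp\big(\big(1-\frac1\theta+o(1)\big)\big(\frac{1-s}s\ln N\big)^{1/\theta}\ln\ln N\big)$ |

The middle column covers every schedule analyzed by Wu et al. (2022a). The next corollary looks more closely at geometric spectra, which include their example $2^{-j}$.

**Corollary 4.5 (Geometric spectra).** Suppose $\lambda_j\propto e^{-gj}$ and (4) holds. There are $0<p_-\le p_+<1$, depending only on $g$, such that
$$N^{-\frac s{s+(1-s)p_-}}\lesssim R^*(N)\le N^{-\frac s{s+(1-s)p_+}+o(1)} .$$
One can take $1-p_\pm=\Theta(\sqrt g)$ as $g\to0$, and $p_\pm=(\ln g+O(1))/g$ as $g\to\infty$.

Both exponents lie strictly between $s$ and $1$. Thus long steps give a polynomial gain on every geometric spectrum, however small the gaps. On the same spectra, every schedule remains polynomially worse than $1/N$.

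## 5 Overview of the Proof Techniques

This section is informal. Complete proofs are in the appendices.

**The Size of a Long Step.** Noise injected by a step $\gamma$ is carried across later steps of total size $u$ with gain about $\gamma^2Q(u)$. Long steps spaced $u$ apart are therefore safe up to size $u/\sqrt{M(u)}$. They then cover a fraction $M(u)^{-1/2}$ of the trajectory at negligible sample cost. This can be repeated at every scale, and the savings multiply. For $\lambda_j\propto\exp(-j^\theta)$, scale $u=e^t$ holds about $t^{1/\theta-1}$ eigenvalues. The series $\sum_t t^{-(1/\theta-1)/2}$ diverges exactly when $\theta\ge1/3$.

**Upper Bound.** The difficulty is that noise accumulates across scales. We make each recursive block quieter near its two ends, so that the noise meeting at a long step is summable over scales. The saving at one scale tends to zero, so we cannot afford a constant factor per scale for these quiet ends. A potential function shows that they cost only a fraction of the saving.

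**Lower Bound.** We follow the noise through the $i$ largest steps. Since $Q$ is log-convex, Jensen's inequality removes all dependence on their positions. What remains bounds the $i$-th largest step in terms of the sum of the smaller ones, and these bounds telescope to $P$.

## 6 Concluding Remarks

The stepsize cap is harmless for the cutoff when eigenvalues are dense, and costs a power of $N$ when they decay geometrically or faster. For $1/3\le\theta\le1$ we determine the logarithm of the gain only up to constant factors, and the exact constant remains open. The constants in our constructions are very large, so the schedules show what is possible and are not practical recommendations. Data-dependent stepsizes are not covered.

## References

- N. Agarwal, S. Goel, C. Zhang. Acceleration via fractal learning rate schedules. ICML, 2021.
- J. Altschuler, P. Parrilo. Acceleration by stepsize hedging II: Silver stepsize schedule for smooth convex optimization. Preprint, 2023.
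- L. Bai, B. Zhou. Accelerating stochastic gradient method using large stepsize for smooth strongly convex minimization. arXiv:2608.15035, 2026.
- B. Bordelon, F. Mori. Theory of optimal learning rate schedules and scaling laws for a random feature model. arXiv:2602.04774, 2026.
- B. Bordelon, C. Pehlevan. Learning curves for SGD on structured features. ICLR, 2022.
- R. Ge, S. Kakade, R. Kidambi, P. Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. NeurIPS, 2019.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, A. Sidford. Accelerating stochastic gradient descent for least squares regression. COLT, 2018.
- J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant, H. Yuan. Big-Step-Little-Step: Efficient gradient methods for objectives with multiple scales. COLT, 2022.
- B. Li, Z. Wang, F. Chen, S. Zhao, R. Zheng, L. Wu. Optimal learning rate schedules under functional scaling laws: Power decay and warmup–stable–decay. COLT, 2026.
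- R. Pan, H. Ye, T. Zhang. Eigencurve: Optimal learning rate schedule for SGD on quadratic objectives with skewed Hessian spectrums. ICLR, 2022.
- K. Topollai, A. Choromanska. Balancing early performance sacrifices with long-term gains: Scaling learning-rate warmup duration across training horizons. arXiv:2609.33041, 2026.
- H. Wan, C. Fang. Preconditioning and momentum are all you need for high-dimensional linear regression. arXiv:2612.08755, 2026.
- J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. Last iterate risk bounds of SGD with decaying stepsize for overparameterized linear regression. ICML, 2022a.
- J. Wu, D. Zou, V. Braverman, Q. Gu, S. Kakade. The power and limitation of pretraining-finetuning for linear regression under covariate shift. NeurIPS, 2022b.
- D. Yarotsky. Corner gradient descent. arXiv:2504.12519, 2025.
- D. Yarotsky, M. Velikanov. SGD with memory: Fundamental properties and stochastic acceleration. Preprint, 2024.
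- D. Young. On Richardson's method for solving linear systems with positive definite matrices. Journal of Mathematics and Physics, 1953.
- *A near optimal stepsize schedule for stochastic gradient method in smooth convex optimization.* arXiv:2612.38556.
- *The sample cost of long gradient steps.* arXiv:2612.50733.

## A Preliminaries

Let $p=(p_j)$ and $\omega=(\omega_j)$ be nonnegative sequences. A schedule has *type* $(p,\delta,\omega)$ if, from every nonnegative summable input $r$, recursion (1) produces an output with
$$r_j^{\rm out}\le p_jr_j+\delta\lambda_j^2\omega_j\Big(\sigma^2+\sum_i\omega_ir_i\Big).$$
Since $r_j\le\sum_ir_i$, a single step $\gamma$ has type $\big((1-\gamma\lambda_j)^2,\,2\gamma^2,\,1\big)$.

Consider a finite concatenation of pieces, where piece $t$ has type $(p^t,\delta_t,\omega^t)$. Write $p^{<t}$, $p^{>t}$ and $p^{t':t}$ for the products of the multipliers before $t$, after $t$, and strictly between $t'$ and $t$. Put
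$$G_{t't}=\delta_{t'}\sum_j\lambda_j^2\,\omega_j^{t'}\omega_j^t\,p_j^{t':t}.$$

**Lemma A.1 (Composition).** The concatenation has type $(p,\delta,\omega)$ if there are numbers $h_t,h_t'\ge1$ such that, for all $t$ and $j$:

1. $\prod_tp_j^t\le p_j$;
2. $\omega_j^tp_j^{<t}\le h_t\omega_j$ and $\omega_j^tp_j^{>t}\le h_t'\omega_j$;
3. $\sum_t\delta_th_th_t'\le\delta/2$;
4. $\sum_{t'<t}G_{t't}h_{t'}\le h_t/2$.

*Proof.* Let $r^t$ be the input of piece $t$. Put $Y=\sigma^2+\sum_j\omega_jr_j$ and $Y_t=\sigma^2+\sum_j\omega_j^tr_j^t$. Unrolling the types gives
$$r_j^t\le p_j^{<t}r_j+\sum_{t'<t}\delta_{t'}\lambda_j^2\omega_j^{t'}p_j^{t':t}\,Y_{t'}.$$
Condition 2 yields $Y_t\le h_tY+\sum_{t'<t}G_{t't}Y_{t'}$. By condition 4 and induction, $Y_t\le2h_tY$. Unrolling to the end and using conditions 1–3,
$$r_j^{\rm out}\le p_jr_j+2\lambda_j^2\omega_jY\sum_t\delta_th_th_t'\le p_jr_j+\delta\lambda_j^2\omega_jY.\qquad\blacksquare$$

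## B Proof of Upper Bound

Call a schedule a *macro step of size $u$* if there are $\psi_j\in[0,u\lambda_j]$ with $\sum_j\psi_j\le1/8$ such that every input $r$, with sum $R$, gives
$$r_j^{\rm out}\le\frac{r_j+u\lambda_j\psi_j(R+\sigma^2)}{1+u\lambda_j}. \tag{5}$$
We construct macro steps in two ways. Each construction defines blocks $\mathcal B(u,V)$, where a larger $V\ge1$ means less noise. We write $x_j=u\lambda_j$ and often omit the index $j$.

### B.1 Macro Steps for Dense Spectra

**Lemma B.1.** Let $m$ be a regular majorant, and put
$$\Phi(u)=\exp\Big(-c\int_1^{\max\{u,1\}}\frac{dv}{v\sqrt{m(v)}}\Big).$$
For a suitable absolute $c\in(0,1/2]$ and every $u>0$, there is a macro step of size $u$ and length $\lesssim m(1)^{3/2}(1+u\Phi(u))$.

*Proof.* We choose absolute constants in this order: a large even $n\ge4$, a small $\eta\le1/8$, and a small $\kappa\le1/(2n)$. We construct $\mathcal B(u,V)$ of type
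$$p_j=(1+x_j)^{-2},\qquad\delta=\frac{\eta u^2}{Vm(u)},\qquad\omega_j=(1+x_j)^{-5/2}. \tag{6}$$
For $V=1$ this implies (5), with
$$\psi_j=\frac{\eta x_j(1+x_j)^{-3/2}}{m(u)}\le\frac{\eta\min\{x_j,x_j^{-1/2}\}}{m(u)}.$$

**Base case $u\le1$.** Take $J=\lceil128Vm(1)/\eta\rceil$ steps of size $u/J$. Since $x\le1$, condition 2 of Lemma A.1 holds with $h=h'=2^{5/2}$. Condition 1 follows from $(1-x/J)^{2J}\le e^{-2x}\le(1+x)^{-2}$. The sum in condition 3 is $64u^2/J\le\delta/2$. Condition 4 follows from $G_{t't}\le2/J^2$.

**Recursion for $u>1$.** Put
$$f=\frac\kappa{\sqrt{Vm(u)}},\qquad\gamma=fu,\qquad u'=\frac{(1-f)u}n .$$
For $1\le i\le n$, put
$$i^*=\min\{i,n+1-i\},\qquad V_i=\max\{1,Vn^{3/4}/i^*\}.$$
Run $\mathcal B(u',V_1),\dots,\mathcal B(u',V_n)$, and insert one step of size $\gamma$ after the first $n/2$ sub-blocks. Note that $\gamma\le u/(2n)\le u'\le u/n$. Write $y=u'\lambda$, so that $x=ny+\gamma\lambda\le(n+1)y$. We verify Lemma A.1 by induction on the depth of the recursion.

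*Condition 1.* We need $|1-\gamma\lambda|(1+y)^{-n}\le(1+x)^{-1}$. If $\gamma\lambda\le1$, the left side is at most $[(1+\gamma\lambda)(1+ny)]^{-1}$, which suffices. Otherwise $|1-\gamma\lambda|\le y$, and
$$(1+y)^n/y\ge n+\tbinom n2y\ge1+x.$$

*Condition 2.* The inserted step has multiplier at most $(1+y)^2$. For sub-block $i$ we therefore have $\omega^tp^{<t}\le(1+y)^{-a}$, where $a=2i+\frac12$ before the step and $a=2i-\frac32$ after it. In both cases $a\ge\max\{\frac52,i\}$. Bernoulli's inequality gives
$$(1+y)^{2a/5}\ge1+\frac{2iy}5\ge\frac i{5n}(1+x).$$
So we may take $h=(5n/i)^{5/2}$ and, by symmetry, $h'=(5n/(n+1-i))^{5/2}$. Their product is at most $(50n/i^*)^{5/2}$. For the inserted step, the same calculation with $a=n$ gives $h=h'=5^{5/2}$.

*Condition 3.* Since $m(u)\le(2n)^{1/8}m(u')$, sub-block $i$ has noise coefficient at most $\delta\, n^{-2}\,i^*n^{-3/4}(2n)^{1/8}$. The sub-blocks thus contribute at most
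$$C\delta\,n^{-1/8}\sum_i(i^*)^{-3/2}\le\delta/4$$
for large $n$. The step contributes $2\cdot5^5\gamma^2=6250(\kappa^2/\eta)\delta$, which is at most $\delta/4$ for small $\kappa$.

*Condition 4.* Any two pieces satisfy $\omega^{t'}\omega^tp^{t':t}\le(1+y)^{-5/2}$. Indeed, at least one of them is a sub-block, and both are if the step lies between them. Also,
$$\sum_jy_j^2(1+y_j)^{-5/2}\le m(u').$$
Every piece has $\delta_{t'}\le\eta u'^2/m(u')$; for the step this holds once $8n^2\kappa^2\le\eta$. Hence $G_{t't}\le\eta$, and it suffices to choose $\eta$ with $n\eta(5n)^{5/2}\le1/2$. This proves (6).

**Length.** Let $T(u,V)$ count the steps belonging to base cases. The recursion tree has fewer internal nodes than leaves, so the total length is at most $2T(u,V)$. Put
$$A=(2n)^{1/16},\qquad\zeta=\frac\kappa{2A\sqrt{8A}},\qquad c=\frac\zeta{\ln(2n)}.$$
We claim that for $u\ge1/(2n)$,
$$T(u,V)\le C_0\,u\,\Phi(u)\Big(1+\frac{\zeta V}{\sqrt{m(u)}}\Big). \tag{7}$$
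For $u\le1$ this holds with $C_0=258\,n\,m(1)^{3/2}/(\zeta\eta)$.

Let $u>1$ and $\mu=m(u)^{-1/2}\le1$. Then $m(u')^{-1/2}\le A\mu$. The average $\bar V$ of the $V_i$ is at most $1+2Vn^{-1/4}(1+\ln n)$, so $A\bar V\le A+V/2$ for large $n$. The induction hypothesis gives
$$T(u,V)\le C_0u\,\Phi(u')\Big(1-\frac{\kappa\mu}{\sqrt V}+\zeta\mu A+\frac{\zeta\mu V}2\Big).$$
On the other hand, $\Phi(u)/\Phi(u')\ge e^{-cA\mu\ln(2n)}\ge1-\zeta A\mu$. Since $\zeta A\le1/4$, the right side of (7) is at least
$$C_0u\,\Phi(u')\Big(1-\zeta A\mu+\frac{3\zeta\mu V}4\Big).$$
It remains to check that
$$2\zeta A\le\frac\kappa{\sqrt V}+\frac{\zeta V}4.$$
The first term on the right suffices when $V\le8A$, and the second when $V\ge8A$. This proves (7). Taking $V=1$, and using the base case directly for $u\le1$, completes the proof. $\blacksquare$

### B.2 Macro Steps for Separated Spectra

**Lemma B.2.** Suppose all $g_j\ge1$. For $u>0$ and $k=\min\{j:u\lambda_j\le1\}$, there is a macro step of size $u$ and length at most $C^k\prod_{j<k}g_j$.

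*Proof.* Call the indices $j<k$ the *head* and the others the *tail*. The gap assumption gives $\sum_{j\ge k}x_j^2\le\sum_{j\ge k}x_j\le2$.

Let $\eta=1/128$, let $A$ be a large absolute constant, and put $n=\lceil AV\rceil$. By induction on $k$, we construct $\mathcal B(u,V)$ of length at most $VC^k\prod_{j<k}g_j$ and type
$$p_j=(1+x_j)^{-2},\qquad\delta=\frac{\eta u^2}V,\qquad\omega_j=\begin{cases}2^{j-k}x_j^{-2},&j<k,\\1,&j\ge k.\end{cases}$$
For $V=1$ this gives (5) with $\psi_j=\eta x_j(1+x_j)\omega_j$, which satisfies $\psi_j\le x_j$ and $\sum_j\psi_j\le6\eta$.

**Base case $k=1$.** Take $n$ steps of size $u/n$. Lemma A.1 applies with $h=h'=1$ once $A\ge512$.

**Recursion for $k\ge2$.** Put
$$u'=1/\lambda_{k-1},\qquad\rho=u/u'\in(1,e^{g_{k-1}}],\qquad q=\lceil20(1+\ln\rho)\rceil .$$
There are two cases.

- If $nq\le\rho$, use $n+1$ groups of $q$ sub-blocks, with one step of size $u/n$ between consecutive groups.
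- If $nq>\rho$, use a single group of $\max\{q,\lceil\rho\rceil\}$ sub-blocks and no extra steps.

In both cases the number $J$ of sub-blocks is at most $\min\{21\rho,2nq\}$. Sub-block $i$ is $\mathcal B(u',V_i)$, where
$$V_i=1+AV\big(\rho^{-1}+2^{-i^*/2}\big),\qquad i^*=\min\{i,J+1-i\}.$$
Then $n+\sum_iV_i\lesssim Vq\lesssim Vg_{k-1}$, which gives the claimed length.

Write $y_j=u'\lambda_j$ and $\tau=(\rho/n)^2$. On the head, put $\xi_j=2^{j-k+1}$. There $y_j\ge1$, $\xi_j\ge1/y_j$ and $\sum_{j<k}\xi_j\le2$. The head weights of a sub-block are
$$\omega_j'=\xi_jy_j^{-2}=2\rho^2\omega_j.$$
An inserted step has multiplier at most $\tau y^2$ on the head and at most $1$ on the tail. Our choice of $q$ gives
$$2^q\ge2^{20}\rho^{13},\qquad(1+y)^q\ge100(\rho y)^3\quad\text{for }y\ge1. \tag{8}$$
A full group together with one adjacent step therefore has head multiplier at most $(1+y)^{-q}$. It follows that any prefix containing the first group, and any suffix containing the last group, has head multiplier at most
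$$(1+y)^{-q}\le\frac1{100x^3}\le\omega. \tag{9}$$

*Condition 1.* On the head, use (9). On the tail, use $(1-x/n)^{2n}\le(1+x)^{-2}$ in the first case and $(1+y)^{-2J}\le(1+\rho y)^{-2}$ in the second.

*Condition 2.* For the sub-block at position $a$ within its group, take
$$h=1+\Lambda2^{-a},$$
where $\Lambda=4\rho^2$ in the first group and $\Lambda=96\tau$ in later groups. Take $h=1$ for inserted steps. Take $h'=1+4\rho^22^{-(J+1-i)}$ for sub-block $i$ in the last group, and $h'=1$ for all other pieces.

The condition is immediate on the tail. On the head, in the first group it follows from $\omega'4^{1-a}\le4\rho^22^{-a}\omega$, and afterwards from (9). The argument for $h'$ is symmetric.

*Condition 3.* By (8), sub-block $i$ satisfies
$$hh'\lesssim1+\rho^22^{-i^*}+\tau2^{-a},$$
where the last term is absent in the first group. Its noise coefficient is $\delta V/(V_i\rho^2)$. Summing the three terms separately, the sub-blocks contribute at most
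$$C\delta\Big(\frac J{A\rho}+\frac1A+\frac Vn\Big)\lesssim\frac\delta A .$$
The steps contribute $2u^2/n\le256\delta/A$. So condition 3 holds for large $A$.

*Condition 4.* Its left side equals $\sum_j\omega_j^tE_j$, where
$$E_j=\sum_{t'<t}\delta_{t'}\lambda_j^2\omega_j^{t'}p_j^{t':t}h_{t'}.$$
By condition 3, the tail contributes at most $(\delta/2)(2/u^2)\le1/4$. We show that the head contributes at most $h_t/4$.

On the head, passing a sub-block replaces $E_j$ by at most $(1+y)^{-2}E_j+\eta\xi_jh$. Passing a step replaces it by at most $\tau y^2(E_j+2)$. The first group starts with $E_j=0$. Suppose inductively that a later group starts with $E_j\le3\tau y^2$. Within a group, $h$ decreases by at most a factor of two per position. Hence, just before position $a$,
$$E_j\le3\tau y^2(1+y)^{2-2a}+4\eta\xi_j(1+\Lambda2^{-a}), \tag{10}$$
with the first term absent in the first group.

For a sub-block, multiply (10) by $\omega_j'$ and sum over the head. The first term, when present, contributes at most $12\tau2^{-a}\le h/8$. The second contributes at most $8\eta h=h/16$.

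For the step following a group, use (10) with $a=q+1$. By (8),
$$\sum_{j<k}E_j\le10^{-3}+16\eta\le1/4.$$
In particular $E_j\le1$, so the next group starts with $E_j\le3\tau y^2$. This closes the induction. $\blacksquare$

### B.3 Proof of Theorem 4.1

For $\ell=0,\dots,\lceil\log_2\Gamma\rceil$, let phase $\ell$ consist of $K$ copies of a macro step of size $\gamma_02^{-\ell}$.

The length bound (b) follows from Lemma B.2. The length bound (a) follows from Lemma B.1 and a geometric sum, because
$$u\Phi(u)\le\gamma_0\Phi(\gamma_0)(u/\gamma_0)^{1/2}\qquad\text{for }1\le u\le\gamma_0.$$

For the risk, let $S<\infty$ be the largest value of $R+\sigma^2$ at the boundaries of macro steps, and unroll (5). Fix $j$ and put $z_\ell=\Gamma\lambda_j2^{-\ell}$. At any boundary, the noise from phase $\ell$ contributes at most $S\psi_j\min\{1,z_\ell\}$ to coordinate $j$, where $\psi_j\le z_\ell/K$ belongs to that phase.

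Once phase $\ell+1$ is complete, this contribution has also been multiplied by
$$\Big(1+\frac{z_\ell}{2K}\Big)^{-K}\le\Big(1+\frac{z_\ell}4\Big)^{-2}.$$
Summing over the dyadic values $z_\ell$ gives
$$\sum_\ell\frac{z_\ell\min\{1,z_\ell\}}{(1+z_\ell/4)^2}\lesssim\min\{1,\Gamma^2\lambda_j^2\}.$$
So the phases whose successors are complete contribute at most $CSd_{\rm eff}/K$ to the total risk.

At any boundary there are at most two other phases that have started, and each contributes at most $S/8$. Therefore
$$S\le R_0+\sigma^2+S\big(1/4+Cd_{\rm eff}/K\big).$$
The assumption on $K$ gives $S\le2(R_0+\sigma^2)$.

At the end, only the last phase lacks a successor. There $z_\ell\le\min\{1,\Gamma\lambda_j\}$, so it contributes at most $Sd_{\rm eff}/K$. Finally, phase $0$ multiplies the initial error in coordinate $j$ by $(1+\gamma_0\lambda_j)^{-K}$, and later phases do not increase this term. $\blacksquare$

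## C Proof of Lower Bounds

Replacing $\gamma_t$ by $|\gamma_t|$ does not increase any coefficient in (1), so we may assume $\gamma_t\ge0$. For $x\ge0$ we have $\varphi(x)\ge e^{-2x}$. Unrolling (1) therefore gives, for every $t\le N$,
$$R_t\ge\sum_jr_{0,j}e^{-2\lambda_j(\gamma_1+\dots+\gamma_t)}+\sum_{i\le t}\gamma_i^2\,Q(\gamma_{i+1}+\dots+\gamma_t)\,(R_{i-1}+\sigma^2). \tag{11}$$

**Lemma C.1.** Under the hypothesis of Theorem 4.2 or Theorem 4.3, the schedule has a final segment on which
$$\sum\gamma_t\ge\frac1{\lambda_k},\qquad\sum\gamma_t^2\le\frac1{4n\lambda_k^2}.$$

*Proof.* If the sum of all stepsizes were below $1/\lambda_k$, the first term of (11) would contradict the hypothesis. Take the shortest final segment with sum at least $1/\lambda_k$. Each of its steps is followed by steps of total size less than $1/\lambda_k$. Since $Q$ is decreasing and $Q(1/\lambda_k)\ge e^{-2}\lambda_k^2$, the second term of (11) gives
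$$e^{-2}\lambda_k^2\sum\gamma_t^2\le\frac1{30n}.$$
Now use $e^2/30<1/4$. $\blacksquare$

### C.1 Proof of Theorem 4.2

Sort the stepsizes of this segment as $a_1\ge\dots\ge a_{N'}$, where $N'\le N$, and put
$$u_i=\frac1i\sum_{l>i}a_l.$$
By Cauchy–Schwarz, any $n$ or fewer of them sum to at most $1/(2\lambda_k)$. Hence $N'>n$ and $u_n\ge1/(2n\lambda_k)$.

Fix $i\le N'$. Let $t_1<\dots<t_i$ be the times of the $i$ largest steps of the segment, and put $t_{i+1}=N+1$. Let $d_l$ be the sum of the stepsizes strictly between $t_l$ and $t_{l+1}$. Then $\sum_ld_l\le iu_i$. Keeping one term of (11),
$$R_{t_{l+1}-1}\ge a_i^2\,Q(d_l)\,(R_{t_l-1}+\sigma^2).$$
The function $Q$ is decreasing, and it is log-convex as a sum of exponentials. Chaining the last inequality and applying Jensen's inequality gives
$$R_N\ge\sigma^2a_i^{2i}\prod_{l\le i}Q(d_l)\ge\sigma^2\big(a_i^2Q(u_i)\big)^i .$$
Put $b_i=\sqrt{Q(u_i)}$. Since $R_N<\sigma^2$, we conclude that $a_ib_i\le1$.

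For $i\ge2$, the identity $(i-1)u_{i-1}=iu_i+a_i$ now yields
$$(i-1)(1+b_iu_{i-1})\le i(1+b_iu_i).$$
For $v\ge u_i$ we have $\sqrt{Q(v)}\le b_i$. Therefore
$$\ln\frac{P(u_{i-1})}{P(u_i)}=\int_{u_i}^{u_{i-1}}\frac{\sqrt{Q(v)}\,dv}{1+v\sqrt{Q(v)}}\le\ln\frac{1+b_iu_{i-1}}{1+b_iu_i}\le\ln\frac i{i-1}.$$
Sum over $n<i\le N'$ and use $u_{N'}=0$. This gives $P(u_n)\le N'/n$, and the theorem follows because $P$ is increasing. $\blacksquare$

### C.2 Proof of Theorem 4.3

Put $Z_j=\sum_t\min\{\gamma_t\lambda_j,1\}$. For $j\le k$, recursion (1) and the hypothesis give
$$r_{0,j}\prod_t\varphi(\gamma_t\lambda_j)\le R_N<r_{0,j}.$$
Hence $\sum_t\ln\varphi(\gamma_t\lambda_j)\le0$. We have $\ln\varphi(x)\ge-2x$ on $[0,1]$ and $\ln\varphi(x)\ge2\ln x$ on $[1,\infty)$. Writing $\ln_+$ for the positive part of the logarithm, we obtain $\sum_t\ln_+(\gamma_t\lambda_j)\le Z_j$.

The function $\chi(x)=\min\{x,1\}+\ln_+x$ is increasing and concave, with $\chi(0)=0$. Thus $\chi(e^gz)\ge(1+g)\min\{z,1\}$ for $g,z\ge0$, and
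$$2Z_j\ge\sum_t\chi(\gamma_t\lambda_j)\ge(1+g_j)Z_{j+1}.$$
It follows that
$$N\ge Z_1\ge Z_l\prod_{j<l}\frac{1+g_j}2.$$

Finally, put $z_t=n\lambda_k\gamma_t$. Since $\lambda_l\ge n\lambda_k$, we have $\min\{\gamma_t\lambda_l,1\}\ge z_t-z_t^2$. Summing over the segment of Lemma C.1 gives $Z_l\ge n-n/4\ge n/2$. $\blacksquare$

## D Proofs for the Comparison

Let $N(\varepsilon)$ be the least length of a schedule with $R_N\le\varepsilon$. Schedules can be padded with zero steps, so bounds on $R^*$ follow by inverting bounds on $N(\varepsilon)$. Throughout, $\varepsilon\to0$ and $\Gamma=\varepsilon^{-1/s}$. For geometric spectra, read $\theta=1$ in the following parameter choices.

**Parameters for the upper bounds.** Take
$$K=\lceil\varepsilon^{-1}\ln^{1/\theta}\Gamma\rceil,\qquad\gamma_0=\Gamma/K=\Gamma^{1-s-o(1)}.$$
We have $d_{\rm eff}\lesssim\ln^{1/\theta}\Gamma$, so Theorem 4.1 applies and its second term is $O(\varepsilon)$. By (4) and a dyadic decomposition, its first term is at most
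$$\sum_j\frac{r_{0,j}}{1+\Gamma\lambda_j}\lesssim\sum_{i\ge0}2^{-i}(2^i/\Gamma)^s\lesssim\varepsilon .$$
Rescaling $\varepsilon$ by a constant does not affect any estimate below.

**Parameters for the lower bounds.** Take $n=\lfloor\sigma^2/(60\varepsilon)\rfloor$. In Theorem 4.2, take the largest $k$ with $e^{-2}\sum_{j\ge k}r_{0,j}>\varepsilon$. In Theorem 4.3, take the largest $k$ with $e^{-2}\min_{j\le k}r_{0,j}>\varepsilon$, and then the largest $l$ with $\lambda_l\ge n\lambda_k$. We use Theorem 4.3 only when all $g_j\ge1$, in which case $r_{0,j}\asymp\lambda_j^s$.

These choices give $\lambda_k\asymp1/\Gamma$ when the gaps are bounded, and $\lambda_k=\Gamma^{-1+o(1)}$ when $\theta>1$.

### D.1 Proof of Corollary 4.4

The middle column follows from the first term of (11) and from (4), since bounded stepsizes sum to $O(N)$.

**Case $\theta\le1$.** Put $\nu=1/\theta-1$. For $t\ge1$, the number of $j$ with $j^\theta\in[t,t+1)$ is $\asymp t^\nu$. Summing over these intervals shows that $M(u)\asymp\ln^\nu(e+u)$ for $u\ge1$. It also shows that $m(u)=C\ln^\nu(e^{8\nu+1}+u)$ is a regular majorant. Put
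$$I(u)=\int_1^u\frac{dv}{v\ln^{\nu/2}(e+v)}.$$
For large $u$,
$$I(u)\asymp\begin{cases}1,&\theta<1/3,\\ \ln\ln u,&\theta=1/3,\\ (\ln u)^{(3\theta-1)/(2\theta)},&1/3<\theta\le1.\end{cases}$$
In all three cases $I(u^a)\asymp I(u)$ for fixed $a>0$, and $I(u)\le\ln u$.

Theorem 4.1(a) gives
$$N(\varepsilon)\lesssim\Gamma^{s+o(1)}+\Gamma e^{-cI(\gamma_0)}\lesssim\Gamma e^{-c'I(\Gamma)}$$
for some $c'>0$. Theorem 4.2 and (3) give $N(\varepsilon)\gtrsim\Gamma e^{-CI(\Gamma)}$. Theorem 4.2 also gives $N(\varepsilon)\ge n\gtrsim\Gamma^s$, so $I(N(\varepsilon))\asymp I(\Gamma)$. Inverting,
$$N^{-s}e^{-CI(N)}\lesssim R^*(N)\lesssim N^{-s}e^{-cI(N)}.$$
This proves the first three rows.

**Case $\theta>1$.** Here $g_j=(j+1)^\theta-j^\theta\ge1$ and
$$\sum_{j<i}\ln g_j=(\theta-1)\,i\ln i+O(i).$$
The same estimate holds with $(1+g_j)/2$ in place of $g_j$. The index $k$ in Theorem 4.1(b) and the index $l$ in Theorem 4.3 both equal
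$$(1+o(1))\Big(\frac{1-s}s\ln\frac1\varepsilon\Big)^{1/\theta}.$$
The two theorems therefore give matching estimates:
$$\ln\big(\varepsilon N(\varepsilon)\big)=\Big(1-\frac1\theta+o(1)\Big)\Big(\frac{1-s}s\ln\frac1\varepsilon\Big)^{1/\theta}\ln\ln\frac1\varepsilon .$$
The right side is $o(\ln(1/\varepsilon))$, so $\ln N(\varepsilon)\sim\ln(1/\varepsilon)$. Inverting proves the last row. $\blacksquare$

### D.2 Proof of Corollary 4.5

The constant function $m=C(1+1/g)$, with $C$ absolute, is a regular majorant. Also, $M_0=\inf_{u\ge1/\lambda_1}M(u)$ is positive, and $M_0=\Theta(1/g)$ as $g\to0$. Put
$$p_+=1-\frac c{\sqrt m},\qquad p_-=1-\frac1{1+\sqrt{M_0}},$$
with $c$ from Theorem 4.1(a). That theorem and Theorem 4.2 give
$$\varepsilon^{-1}\Gamma^{(1-s)p_-}\lesssim N(\varepsilon)\le\varepsilon^{-1}\Gamma^{(1-s)p_++o(1)}.$$

For large $g$, use Theorems 4.1(b) and 4.3 instead. Their indices $k$ and $l$, respectively, are $(1-s+o(1))\ln\Gamma/g$, and $l$ differs from $(1-s)\ln\Gamma/g$ by $O(1)$. The same inequalities then hold with
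$$p_+=\frac{\ln(Cg)}g,\qquad p_-=\frac1g\ln\frac{1+g}2 .$$
Substituting $\Gamma=\varepsilon^{-1/s}$ and inverting completes the proof. $\blacksquare$
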